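# One Sample Submodular Maximization Beyond 1 − 1/e: The Exact Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic methods for monotone DR-submodular maximization are judged by how quickly they approach $(1-1/e)\mathrm{OPT}$, a target regarded as tight. Their guarantees assume a gradient bound $G$ and a constraint set of radius $R$. We show that under these assumptions $1-1/e$ can always be beaten, and we determine by exactly how much. For every real $k\ge4$, the optimal approximation ratio over instances with $(GR/\mathrm{OPT})^2\le k$ is
$$1-(1-1/k)^k .$$
A new algorithm attains this ratio up to an additive error $\epsilon$ over any convex set. It uses $\mathcal O(1/\epsilon^2)$ stochastic gradients, one per iteration, regardless of the dimension. Any larger ratio requires exponentially many queries, even for smooth functions with exact oracles. We also show that a small change to one-sample stochastic Frank-Wolfe beats $1-1/e$ by a margin of the optimal order. Finally, the same formula is the exact threshold for monotone submodular set functions under a matroid constraint, where $k>2$ now bounds the sum of the singleton values divided by $\mathrm{OPT}$. The main idea is to run continuous greedy backwards, so that all coordinates finish together but start at different times.

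## 1 Introduction

Continuous DR-submodular functions are non-concave objectives that can be maximized up to a constant factor by first-order methods. In the stochastic monotone case, projected gradient ascent attains the factor $1/2$ (Hassani et al., 2017). Conditional gradient methods raised it to $1-1/e$, first with $\mathcal O(1/\epsilon^3)$ samples (Mokhtari et al., 2018) and then with $\mathcal O(1/\epsilon^2)$ (Hassani et al., 2019). The 1-SFW method of M. Zhang et al. (2019) achieves the latter bound with a single sample per iteration. These works stop at $1-1/e$ because a larger constant is hard to obtain in general (Feige, 1998; Bian et al., 2017).

The two sides of this picture concern different classes of problems. The convergence rates treat the gradient bound and the radius as constants, whereas the hardness results place no bound on them. This leaves a basic question open.

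> *Under the assumptions that stochastic methods actually use, what is the best achievable approximation ratio, and can it be reached with one sample per iteration?*

We determine this ratio and show that one sample per iteration suffices. As in M. Zhang et al. (2019), we consider the non-oblivious problem
$$\mathrm{OPT}=\max_{x\in\mathcal K}F(x),\qquad F(x)=\mathbb E_{z\sim p(z;x)}[\tilde F(x;z)],\tag{1}$$
where $\mathcal K\subseteq\mathbb R^d_{\ge0}$ is convex and $F$ is nonnegative, monotone and DR-submodular. One sample $z\sim p(\cdot\,;x)$ gives the unbiased gradient estimate
$$\hat g(x)=\nabla\tilde F(x;z)+\tilde F(x;z)\nabla\log p(z;x).$$
Let $G$ bound $\|\nabla F\|$, let $R$ bound the Euclidean norm on $\mathcal K$, and let $\sigma^2$ bound $\mathbb E\|\hat g\|^2$. Define
$$\alpha_k=1-\Big(1-\frac1k\Big)^k=1-\frac1e+\frac1{2ek}+\mathcal O(k^{-2}).$$
Every instance with $\mathrm{OPT}>0$ satisfies $GR\le\sqrt k\,\mathrm{OPT}$ for some finite $k\ge4$. We prove that $\alpha_k$ is the exact approximation threshold of this class. Table 1 compares our guarantees with earlier ones.

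**Table 1.** Stochastic monotone DR-submodular maximization when $GR\le\sqrt k\,\mathrm{OPT}$ and $k\ge4$.

| Ref. | batch | utility | complexity |
|---|---|---|---|
| Hassani et al. (2017) | 1 | $\frac12\mathrm{OPT}-\epsilon$ | $\mathcal O(1/\epsilon^2)$ |
| Mokhtari et al. (2018) | 1 | $(1-1/e)\mathrm{OPT}-\epsilon$ | $\mathcal O(1/\epsilon^3)$ |
| Hassani et al. (2019) | $\mathcal O(1/\epsilon)$ | $(1-1/e)\mathrm{OPT}-\epsilon$ | $\mathcal O(1/\epsilon^2)$ |
| M. Zhang et al. (2019); Q. Zhang et al. (2022) | 1 | $(1-1/e)\mathrm{OPT}-\epsilon$ | $\mathcal O(1/\epsilon^2)$ |
| Theorem 1 | 1 | $\alpha_k\mathrm{OPT}-\epsilon$ | $\mathcal O(1/\epsilon^2)$ |
| Theorem 2 (lower bound) | any | $(\alpha_k+\epsilon)\mathrm{OPT}$ | $e^{\Omega(d)}$ |

A sharper analysis of the existing methods cannot give this result. Take $F(x)=1-(1-x_1)e^{-(1+\theta)x_2}$ on $\mathcal K=\{x\ge0:x_1+x_2\le1\}$, with $\theta>0$ small. Then $\mathrm{OPT}=1$ and $GR\le2$. On the second axis $\partial_2F>\partial_1F$, so continuous greedy ends at $(0,1)$. This point is also a fixed point of the boosted ascent of Q. Zhang et al. (2022), and its value tends to $1-1/e$ as $\theta\to0$.

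We therefore introduce a new method, one-sample reverse greedy (1-SRG), in Section 3. Its guarantee is given in Section 4.1 and the matching lower bound in Section 4.2. Section 4.3 modifies 1-SFW to obtain the ratio $1-1/e+\Omega(1/k)$ with one sample and one linear program per iteration. Section 5 treats set functions, where the algorithm is simpler.

## 2 Related Work

The expression $\alpha_k$ is familiar in discrete optimization, where $k$ describes a special constraint or a special objective. It is the ratio of greedy for selecting $k$ elements (Nemhauser et al., 1978), and of LP rounding for coverage with frequency $k$ (Ageev and Sviridenko, 2004). The measured continuous greedy method of Feldman et al. (2011) attains it for welfare with $k$ players, and more generally for packing polytopes of density $1/k$. Filmus et al. (2025) obtain it for selecting a $1/k$ fraction of the ground set, with matching hardness for integer $k$. These last two works are the closest to ours. Their gain comes from the structure of the constraint, while our constraint is an arbitrary convex set. Bounded curvature also improves on $1-1/e$ (Sviridenko et al., 2017), but our class contains functions of curvature one, such as the example above.

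Several of our ingredients come from earlier work.

- The speed along our path is that of measured continuous greedy (Feldman et al., 2011).
- Ascent along a weighted average of gradients taken below the current point originates in Filmus and Ward (2014). Q. Zhang et al. (2022) brought it to problem (1).
- Converting a comparison inequality into an algorithm by online gradient ascent (Zinkevich, 2003) is standard. See Pedramfar and Aggarwal (2024), and Aggarwal and Du (2026) for a recent use in the non-monotone case.
- Bounding a hinge function by a parabola goes back to Scarf (1958).
- Our lower bound is a symmetry argument in the tradition of Nemhauser and Wolsey (1978), Mirrokni et al. (2008) and Vondrák (2013). For integer $k$, the hard function is essentially the known one for welfare.

The new ingredients are the reversed path and the online estimation of its shape.

## 3 One Sample Reverse Greedy Algorithm

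We first describe the path on which gradients are sampled, then explain how its parameters are learned, and finally give the full method. Throughout, $y$ is a maximizer in (1), $a=\nabla F(0)$, and $(\cdot)_+$ acts coordinatewise. We write
$$\ell(\theta)=(1-\theta)^{1/\theta}\quad(0<\theta\le1),\qquad\ell(0)=1/e,$$
so that $\alpha_k=1-\ell(1/k)$.

### 3.1 The reversed path

Monotonicity and concavity along nonnegative directions give, at every point $q$,
$$\mathrm{OPT}\le F(q\vee y)\le F(q)+\langle\nabla F(q),(y-q)_+\rangle.\tag{2}$$
The usual analysis replaces $(y-q)_+$ by $y$, which discards the overlap between $q$ and the optimum. We keep this overlap.

Let $x$ be the current point, and let $h$ be a vector of positive *heights* with $h\ge x$. Imagine that $y_i$ equals $h_i$ with probability $x_i/h_i$ and is zero otherwise. For $q_i\le h_i$, the mean of $(y_i-q_i)_+$ is then $x_i(1-q_i/h_i)$. We move backwards from $x$ at this speed, measured in the time variable $\ln s$:
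$$q_i(s)=\Big(h_i-(h_i-x_i)\,s^{-x_i/h_i}\Big)_+,\qquad0<s\le1.\tag{3}$$
Thus $0\le q(s)\le x$ and $q(1)=x$. A coordinate with $x_i>0$ is positive exactly when $s>\ell(x_i/h_i)$. As $h\to\infty$, the path becomes the segment from $0$ to $x$ and every coordinate starts at $s=1/e$. With finite heights, each coordinate starts earlier, at its own time.

### 3.2 Height estimation

The true $y_i$ need not lie in $\{0,h_i\}$. The resulting error is
$$D_i(s)=(y_i-q_i(s))_+-y_i\Big(1-\frac{q_i(s)}{h_i}\Big).\tag{4}$$
When $q_i\le h_i/2$, it is at most $q_iy_i(y_i-h_i)/h_i^2$. Averaging (2) along the path therefore produces a term $\sum_i\gamma_iy_i^2$, where $\gamma_i$ is the integral of $\partial_iF(q)\,q_i/h_i^2$.

The bound $\|y\|\le R$ controls this term without loss when all the $\gamma_i$ equal a common value $\nu$. We therefore keep a tentative height $u_i$, raise it when $\gamma_i>\nu$, and lower it when $\gamma_i<\nu$ unless it is already small. An estimate $b$ of $a$ sets the scale of each coordinate.

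### 3.3 Variable update

Replacing $F(x)$ by $F(Rx)/(GR)$, we describe the method for $G=R=1$. This replaces $\sigma$ by $\sigma/G$. Given $k\ge4$, set
$$c=\frac1k,\quad\lambda=-\ell'(c),\quad\beta=\ell(c)-2c\lambda,\quad\nu=\lambda c^{3/2},\quad\bar c=3c-2c^{3/2},\quad M=\frac{\bar c}{\nu}.\tag{5}$$

**Algorithm 1: One-Sample Reverse Greedy (1-SRG)**

*Input:* $k\ge4$, a horizon $T$, a point $x_1\in\mathcal K$, and $\eta=1/(\sigma\sqrt T)$.

1. Let $\hat a$ be the average of $T$ stochastic gradients at $0$. Set $b_i=(\hat a_i)_++1/\sqrt{dT}$ and $u_1=0$.
2. For $t=1,\dots,T$, writing $x=x_t$ and $u=u_t$:
   - Set $h_i=\max\{u_i,\ x_i/\bar c,\ b_i/2\}$ and $\iota_i=\mathbf 1[\,u_i\ge\max\{x_i,b_i/2\}\,]$.
   - Draw $s$ uniformly from $[\beta,1]$. Compute $q=q(s)$ by (3), and draw one sample $\hat g=\hat g(q)$.
   - Form
   $$w_{t,i}=(1-\beta)\,\hat g_i\Big(1-\frac{q_i}{h_i}\Big)-\nu\big(\iota_iu_i+2(1-\iota_i)x_i\big),\qquad r_{t,i}=(1-\beta)\,\hat g_i\frac{q_i}{h_i^2}-\nu\iota_i .$$
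   - Let $x_{t+1}$ be the projection of $x+\eta w_t$ onto $\mathcal K$.
   - Let $u_{t+1,i}$ be $u_i+\eta b_ir_{t,i}/\bar c$, clipped to $[0,Mb_i]$.
3. Output $x_o$, drawn uniformly from $x_1,\dots,x_T$.

An exact projection is not needed. The analysis uses only that $x_{t+1}\in\mathcal K$ satisfies
$$\langle x_{t+1}-x_t-\eta w_t,\ x_{t+1}-v\rangle\le R^2/T\qquad\text{for all }v\in\mathcal K.\tag{6}$$
Frank-Wolfe applied to the projection problem finds such a point with $\mathcal O(T)$ linear programs and no samples (Jaggi, 2013, Theorem 2). Hence 1-SRG has a projection-free implementation that solves $\mathcal O(T^2)$ linear programs in total.

## 4 Main Results

We begin with the assumptions on the constraint, the objective and the oracle.

**Assumption 1.** The set $\mathcal K$ is a compact convex subset of a box $\mathcal X=\prod_i[0,X_i]$, and $\|x\|\le R$ on $\mathcal K$.

**Assumption 2.** The function $F:\mathcal X\to\mathbb R_{\ge0}$ is continuously differentiable, and $\nabla F(x)\ge\nabla F(x')\ge0$ whenever $x\le x'$. Moreover, $\|\nabla F(0)\|\le G$.

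**Assumption 3.** At any $x\in\mathcal X$, a fresh sample gives $\hat g(x)$ with $\mathbb E\hat g(x)=\nabla F(x)$ and $\mathbb E\|\hat g(x)\|^2\le\sigma^2$, where $\sigma\ge G$.

The set $\mathcal K$ need not be down-closed or contain the origin. Suppose the bounds $|\tilde F|\le B$, $\|\nabla\tilde F\|\le G_{\tilde F}$ and $\mathbb E\|\nabla\log p\|^4\le G_p^4$ of M. Zhang et al. (2019) hold on $\mathcal X$. Then one may take $G=\sigma=G_{\tilde F}+BG_p$. Their second-order assumptions are needed only in Section 4.3.

The first lemma collects the scalar facts behind the choice (5).

**Lemma 1.** The function $\ell$ is decreasing and strictly concave on $[0,1]$. For $k\ge4$, the parameters (5) satisfy
$$0<\beta<1,\qquad\lambda\le\tfrac12,\qquad\bar c\le\tfrac12,\qquad\nu\le\bar c/8,\qquad M\bar c\le11,$$
as well as
$$\ell(\bar c)-\beta\le2\nu,\qquad\sqrt\theta\,(\ell(\theta)-\beta)_+\le2\nu\quad\text{for all }\theta\in[0,1].\tag{7}$$

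The key step is to integrate (2) along the reversed path.

**Lemma 2.** Let Assumptions 1 and 2 hold. For any $x\in\mathcal X$, any positive $h\ge x$ and any $\beta\in(0,1)$,
$$(1-\beta)\mathrm{OPT}\le F(x)+\sum_i\int_\beta^1\partial_iF(q(s))\Big[\Big(1-\frac{q_i(s)}{h_i}\Big)(y_i-x_i)+D_i(s)\Big]ds+\sum_ia_ix_i\Big(\ell\Big(\frac{x_i}{h_i}\Big)-\beta\Big)_+ .$$

Lemma 2 allows $\beta<1/e$. The price is the last sum, which charges only the coordinates that start after time $\beta$. The next lemma shows that the heights chosen by 1-SRG cover this price.

**Lemma 3.** Let Assumptions 1–3 hold with $G=R=1$. Let $\bar w_t$ and $\bar r_t$ be the means of $w_t$ and $r_t$ given everything before iteration $t$. Put $I=\{i:y_i\le Mb_i\}$. Then
$$(1-\beta)\mathrm{OPT}\le F(x_t)+\langle\bar w_t,y-x_t\rangle+\sum_{i\in I}y_i\,\bar r_{t,i}\,(y_i-u_{t,i})+\nu\big(\|y\|^2+\|b\|^2\big)+2\|a-b\|.$$

The terms involving $\bar w_t$ and $\bar r_t$ are the regrets of the two updates, and their time averages vanish.

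### 4.1 Approximation Guarantee

**Theorem 1 (Upper bound).** Let Assumptions 1–3 hold and let $k\ge4$ be real. Algorithm 1 uses $2T$ samples, and its output $x_o\in\mathcal K$ satisfies
$$\mathbb E[F(x_o)]\ge\alpha_k\mathrm{OPT}+\frac{2\lambda}k\Big(\mathrm{OPT}-\frac{GR}{\sqrt k}\Big)-\frac{70\,\sigma R}{\sqrt T}.$$
In particular, if $GR\le\sqrt k\,\mathrm{OPT}$, then
$$\mathbb E[F(x_o)]\ge\Big(1-\Big(1-\frac1k\Big)^k\Big)\mathrm{OPT}-\frac{70\,\sigma R}{\sqrt T}.$$

The error term depends on neither $k$ nor $d$. The improved ratio thus costs $\mathcal O(\sigma^2R^2/\epsilon^2)$ samples, the same order that earlier methods spend on $1-1/e$.

**Remark 1.** Knowledge of $k$ can be removed at polynomial cost. Run the algorithm for $1/\sqrt k=j/(2J)$, $j=1,\dots,J$. Since $\lambda\le1/2$, this grid loses at most $GR/J$ against the best admissible $k$. For uniform $s\in[0,1]$, the quantity $\langle\hat g(sx),x\rangle$ is an unbiased estimate of $F(x)-F(0)$. Selecting the best output with $N$ such samples per candidate loses at most $2\sigma R\sqrt{J/N}$ in expectation.

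### 4.2 Hardness

The ratio in Theorem 1 cannot be improved, even if the oracle is exact and the objective is smooth.

**Theorem 2 (Lower bound).** For every real $k>2$ and every $\epsilon>0$, there is $\kappa>0$ such that the following holds for infinitely many $d$. Consider any randomized algorithm that makes at most $e^{\kappa d}$ queries in $\mathcal X=[0,1]^d$, each returning the exact value, gradient and Hessian. There is a twice continuously differentiable instance that satisfies Assumptions 1 and 2 and
$$GR\le\sqrt k\,\mathrm{OPT},\qquad\|\nabla F(0)\|_1\le k\,\mathrm{OPT},\qquad R^2\sup_x\|\nabla^2F(x)\|\le k\,\mathrm{OPT},$$
on which the algorithm's output $\hat x\in\mathcal K$ has $\mathbb E[F(\hat x)]\le(\alpha_k+\epsilon)\mathrm{OPT}$.

The same conclusion holds for value queries to a monotone submodular set function with $\sum_if(\{i\})\le k\,\mathrm{OPT}$, under a cardinality constraint.

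Theorems 1 and 2 together identify the threshold for every real $k\ge4$.

### 4.3 One Linear Program per Sample

A margin of the optimal order $1/k$ is available at the per-iteration cost of 1-SFW. For this we use the Hessian estimator of Hassani et al. (2019), on which 1-SFW also relies.

**Assumption 4.** The function $F$ is twice continuously differentiable. The sample that gives $\hat g(x)$ also gives a matrix $\hat H(x)$ with $\mathbb E\hat H(x)=\nabla^2F(x)$ and $\mathbb E\|\hat H(x)\|^2\le L^2$.

Fix $\delta\in(0,1]$ and $\mu=\sqrt\delta\,G/R$, and start from $x_0=x_1=0$ and $\mathbf d_0=0$. At iteration $t$, draw $s$ uniformly from $[0,1]$, take one sample at $x_{t-1}+s(x_t-x_{t-1})$, and set
$$t\,\mathbf d_t=(t-1)\mathbf d_{t-1}+\hat g+(t-1+s)\,\hat H\,(x_t-x_{t-1}).\tag{8}$$
This is the momentum estimator of 1-SFW, adjusted to be exactly unbiased. Then update
$$v_t\in\arg\max_{v\in\mathcal K}\big\langle\mathbf d_t+(\delta\,\mathbf d_t-\mu x_t)_+,\ v\big\rangle,\qquad x_{t+1}=x_t+v_t/T.\tag{9}$$
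The new term is a bonus for coordinates that have a large gradient but have received little mass so far.

**Theorem 3 (Frank-Wolfe).** Let Assumptions 1–4 hold and let $T\ge2$. Then $x_{T+1}\in\mathcal K$, and
$$\mathbb E[F(x_{T+1})]\ge\Big(1-\frac1e+\frac\delta5\Big)\mathrm{OPT}-\frac32\delta^{3/2}GR-\frac{7R(\sigma+LR)}{\sqrt T}.$$

If $GR\le\sqrt k\,\mathrm{OPT}$ with $k\ge4$, then $\delta=1/(100k)$ gives the ratio $1-1/e+1/(2000k)$. The choice $\delta=T^{-1/3}$ requires no knowledge of $\mathrm{OPT}$ and gives
$$\mathbb E[F(x_{T+1})]\ge\Big(1-\frac1e\Big)\mathrm{OPT}+\frac{\mathrm{OPT}}{5T^{1/3}}-\frac{9R(\sigma+LR)}{T^{1/2}}.$$
The gain decays more slowly than the error. On every instance with $\mathrm{OPT}>0$, the expected value therefore exceeds $(1-1/e)\mathrm{OPT}$ after a finite, dimension-free number of samples.

## 5 Discrete Setting

We now take $\mathcal X=[0,1]^d$, the domain of the multilinear extension of a set function. The natural parameter here is $\|\nabla F(0)\|_1/\mathrm{OPT}$, and the heights no longer have to be learned.

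### 5.1 Algorithm

**Algorithm 2: One-Sample Reverse Greedy (Unit Cube)**

*Input:* $k\ge2$, a horizon $T$, and a point $x_1\in\mathcal K$.

1. Set $c=1/k$, $\lambda=-\ell'(c)$, $\beta=\ell(c)-c\lambda$ and $\eta=R/(\sigma\sqrt T)$.
2. For $t=1,\dots,T$, writing $x=x_t$:
   - Draw $s$ uniformly from $[\beta,1]$ and set $q_i=(1-(1-x_i)s^{-x_i})_+$.
   - Draw $\hat g=\hat g(q)$ and set $w_{t,i}=(1-\beta)\hat g_i(1-q_i)$.
   - Choose $x_{t+1}\in\mathcal K$ satisfying (6).
3. Output $x_o$, drawn uniformly from $x_1,\dots,x_T$.

### 5.2 Theoretical results

**Theorem 4.** Let $k\ge2$ be real.

1. If Assumptions 1–3 hold with $\mathcal X=[0,1]^d$ and $\|\nabla F(0)\|_1\le k\,\mathrm{OPT}$, then Algorithm 2 satisfies
$$\mathbb E[F(x_o)]\ge\alpha_k\mathrm{OPT}-3\sigma R/\sqrt T.$$
2. Let $f$ be a monotone submodular function on $d$ elements with $f(\emptyset)=0$, and let $\mathrm{OPT}$ be its maximum over the independent sets of a matroid. If $\sum_if(\{i\})\le k\,\mathrm{OPT}$, then an independent set of expected value at least $(\alpha_k-\epsilon)\mathrm{OPT}$ can be found in time polynomial in $d$, $k$ and $1/\epsilon$, using value and independence oracles.

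By Theorem 2, the ratio in both parts is optimal for every $k>2$.

## 6 Conclusion

We determined the approximation threshold of monotone DR-submodular maximization under the gradient and radius bounds of stochastic optimization. It equals $1-(1-1/k)^k$ when $(GR/\mathrm{OPT})^2\le k$ and $k\ge4$, and one sample per iteration attains it at the rate $\mathcal O(1/\epsilon^2)$. Two questions remain. We have not determined the Euclidean threshold for $k<4$. We also do not know whether the exact threshold can be reached with $\mathcal O(1/\epsilon^2)$ linear programs, since our projection-free implementation uses $\mathcal O(1/\epsilon^4)$.

## Appendix A. Proof of Lemma 1

On $[0,1)$, write $\ell=e^{-\tau}$ with $\tau(\theta)=\sum_{j\ge0}\theta^j/(j+1)$. Let $\pi_j=(j+1)/(j+2)$, an increasing sequence in $(0,1)$. Then
$$\tau'=\sum_{j\ge0}\pi_j\theta^j,\qquad\tau''=\sum_{j\ge0}(j+1)\pi_{j+1}\theta^j .$$
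The coefficient of $\theta^j$ in $(\tau')^2$ is $\sum_{i=0}^j\pi_i\pi_{j-i}<(j+1)\pi_{j+1}$. Hence $\ell'=-\ell\tau'<0$ and $\ell''=\ell\,((\tau')^2-\tau'')<0$. Continuity at $1$ gives the first claim.

Now let $c\le1/4$. Concavity gives $\lambda\ge-\ell'(0)=1/(2e)$. Also $\lambda=\ell(c)\tau'(c)\le1/(e(1-c))\le1/2$. The tangent line at $c$ gives
$$\ell(\theta)-\beta\le\lambda(3c-\theta)\qquad\text{for all }\theta\in[0,1].$$
Taking $\theta=3c$ shows that $\beta\ge\ell(3c)>0$, and clearly $\beta<1$. Taking $\theta=\bar c$ gives the first inequality in (7). The second follows because $\sqrt\theta\,(3c-\theta)$ has maximum $2c^{3/2}$, attained at $\theta=c$.

The function $3c-2c^{3/2}$ increases on $[0,1/4]$ and equals $1/2$ at $1/4$, so $\bar c\le1/2$. Since $\bar c\ge2c$ and $\nu\le c/4$, we get $\nu\le\bar c/8$. Finally, $s(3-2s)^2\le2$ on $[0,1/2]$, so
$$M\bar c=\frac{\sqrt c\,(3-2\sqrt c)^2}{\lambda}\le4e<11.\qquad\blacksquare$$

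## Appendix B. Proof of Lemma 2

The path (3) is Lipschitz on $[\beta,1]$ and lies in $\mathcal X$. Differentiating it gives, for almost every $s$,
$$s\,q_i'(s)=x_i\Big(1-\frac{q_i(s)}{h_i}\Big)-x_i\,\mathbf 1\big[s<\ell(x_i/h_i)\big].\tag{10}$$
This also holds when $x_i\in\{0,h_i\}$, where both sides vanish. Integration by parts gives
$$\int_\beta^1F(q(s))\,ds=F(x)-\beta F(q(\beta))-\sum_i\int_\beta^1\partial_iF(q(s))\,s\,q_i'(s)\,ds .$$
Substituting (10) and using $F\ge0$ and $\partial_iF\le a_i$, we obtain
$$\int_\beta^1F(q(s))\,ds\le F(x)-\sum_i\int_\beta^1\partial_iF(q(s))\,x_i\Big(1-\frac{q_i(s)}{h_i}\Big)ds+\sum_ia_ix_i\big(\ell(x_i/h_i)-\beta\big)_+ .$$
Now integrate (2) at $q=q(s)$ over $[\beta,1]$. By (4), $(y_i-q_i)_+=y_i(1-q_i/h_i)+D_i$. Inserting the last display gives the lemma. $\blacksquare$

## Appendix C. Proof of Lemma 3

We apply Lemma 2 at $x=x_t$ and bound the contribution of one coordinate. We drop the indices $t$ and $i$, write $g(s)=\partial_iF(q(s))$, and put $\rho=(a-b)_+$. Note that
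$$0\le g(s)\le b+\rho,\qquad q/h\le x/h\le\bar c\le1/2,\qquad h\ge u .$$
Define
$$(\tilde u,Q)=\begin{cases}\big(u,\ y(y-u)\big)&\text{if }\iota=1,\\ \big(x,\ (y-x)^2\big)&\text{if }\iota=0.\end{cases}$$
In both cases $\tilde u\ge x$, and
$$\big(\iota u+2(1-\iota)x\big)(y-x)=y^2-x\tilde u-Q .$$
Since $s$ is uniform on an interval of length $1-\beta$, the definition of $w$ gives
$$\int_\beta^1g\,\Big(1-\frac qh\Big)(y-x)\,ds=\bar w(y-x)+\nu\,(y^2-x\tilde u-Q).\tag{11}$$

**The last term of Lemma 2.** With $\theta=x/h$, we claim that
$$b\,x\,(\ell(\theta)-\beta)_+\le\nu\,(x\tilde u+b^2).\tag{12}$$
There are three cases, and each uses (7).

- If $h=x/\bar c$, then $\theta=\bar c$. The left side is at most $2\nu bx\le\nu(x^2+b^2)$, and $x^2\le x\tilde u$.
- If $h=u$, then $\iota=1$, $\tilde u=u$ and $x=\sqrt\theta\sqrt{xu}$. The left side is at most $2\nu b\sqrt{xu}\le\nu(xu+b^2)$.
- If $h=b/2$, the left side equals $\frac12b^2\theta(\ell(\theta)-\beta)_+$, which is at most $\nu b^2$.

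Replacing $b$ by $a$ on the left of (12) costs at most $\rho x$.

**The term containing $D$.** From (4), $D=qy/h-\min\{y,q\}$. We have
$$D\le\frac q{h^2}\,y(y-h)\qquad\text{and}\qquad D\le\frac qh\,(y-h)_+ .\tag{13}$$
The first inequality is equivalent to $q(2y/h-y^2/h^2)\le\min\{y,q\}$. The left side of this is at most $q$, and also at most $2qy/h\le y$. For the second inequality, $D=q(y-h)/h$ when $y\ge q$, and $D\le0$ otherwise.

Suppose that $i\in I$. Let $\gamma=\int_\beta^1g\,q/h^2\,ds\ge0$, so that $\bar r=\gamma-\nu\iota$. The first bound in (13) and $h\ge u$ give
$$\int_\beta^1gD\,ds\le\gamma\,y(y-u)=y\bar r(y-u)+\nu\iota\,y(y-u)\le y\bar r(y-u)+\nu Q.\tag{14}$$

Suppose instead that $i\notin I$. Then $y>Mb\ge u$, and so $\bar c\,b\le\nu y$. The second bound in (13) gives
$$\int_\beta^1gD\,ds\le(b+\rho)\,\bar c\,(y-h)_+\le\nu\,y(y-h)_++\rho y\le\nu Q+\rho y.\tag{15}$$
If $\iota=1$, the last step uses $h\ge u$ and $y\ge u$. If $\iota=0$, it uses $h\ge2x$ and $y(y-2x)_+\le(y-x)^2$.

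Add (11), (12), and either (14) or (15). The terms $x\tilde u$ and $Q$ cancel, so the coordinate contributes at most
$$\bar w(y-x)+\mathbf 1[i\in I]\,y\bar r(y-u)+\nu(y^2+b^2)+\rho(x+y).$$
Summing over the coordinates and using $\|x+y\|\le2$ completes the proof. $\blacksquare$

## Appendix D. Proof of Theorem 1

Normalize $G=R=1$, so that $\sigma\ge1$. Since $1-\beta=\alpha_k+2c\lambda$ and $2\nu=2c\lambda\sqrt c$, the claim becomes
$$\mathbb E[F(x_o)]\ge(1-\beta)\mathrm{OPT}-2\nu-70\sigma/\sqrt T.\tag{16}$$
We always have $F(x_o)\ge F(0)\ge\mathrm{OPT}-1$, so we may assume $\sigma\le\sqrt T$.

**The initial estimate.** As $a\ge0$, taking positive parts does not increase the distance to $a$. Therefore
$$\big(\mathbb E\|b-a\|^2\big)^{1/2}\le\frac{2\sigma}{\sqrt T},\qquad\big(\mathbb E\|b\|^2\big)^{1/2}\le\sigma+\frac1{\sqrt T}\le2\sigma.$$
Since $\|a\|\le1$, the first bound also gives $\mathbb E\|b\|^2\le1+8\sigma/\sqrt T$. By Lemma 1, $\nu\le1/16$, and hence
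$$\mathbb E\big[\nu(\|y\|^2+\|b\|^2)+2\|a-b\|\big]\le2\nu+5\sigma/\sqrt T.\tag{17}$$

**The update of $x$.** Condition (6) with $v=y$ implies
$$\|x_{t+1}-y\|^2\le\|x_t+\eta w_t-y\|^2+2R^2/T .$$
Both $x_1$ and $y$ are nonnegative, so $\|x_1-y\|^2\le2R^2$. Expanding the square and telescoping,
$$\sum_{t=1}^T\langle w_t,y-x_t\rangle\le\frac{2R^2}\eta+\frac\eta2\sum_{t=1}^T\|w_t\|^2.\tag{18}$$
Because $\nu u_{t,i}\le\bar c\,b_i\le b_i/2$, we have $\|w_t\|\le\|\hat g\|+\|b\|/2+1/8$. Thus $\mathbb E\|w_t\|^2\le9\sigma^2$, and the expectation of (18) is at most $7\sigma\sqrt T$.

**The update of $u$.** For $i\in I$, the point $y_i$ lies in the clipping interval. The same telescoping argument, with step $\eta_i=\eta b_i/\bar c$ and $u_{1,i}=0$, gives
$$\sum_tr_{t,i}(y_i-u_{t,i})\le\frac{y_i^2}{2\eta_i}+\frac{\eta_i}2\sum_tr_{t,i}^2 .$$
Multiply by $y_i$, use $y_i\le Mb_i$ on the right, and sum over $I$:
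$$\sum_t\sum_{i\in I}y_ir_{t,i}(y_i-u_{t,i})\le\frac{M\bar c}{2\eta}+\frac{M\eta}{2\bar c}\sum_t\sum_i(b_ir_{t,i})^2.\tag{19}$$
Since $q_i/h_i\le\bar c$ and $b_i/h_i\le2$, we have $|b_ir_{t,i}|\le2\bar c|\hat g_i|+\nu b_i$. Together with $\nu\le\bar c/8$, this gives $\mathbb E\sum_i(b_ir_{t,i})^2\le9\bar c^2\sigma^2$. The expectation of (19) is therefore at most $5M\bar c\,\sigma\sqrt T\le55\sigma\sqrt T$.

The quantities $I$, $x_t$ and $u_t$ are determined before iteration $t$. Hence replacing $w_t,r_t$ by $\bar w_t,\bar r_t$ does not change the expectations of the left sides of (18) and (19). Average Lemma 3 over $t$, take expectations, and apply (17)–(19). Since $5+7+55\le70$, we obtain (16). $\blacksquare$

## Appendix E. Proof of Theorem 2

By continuity, we can choose a rational $m\in(2,k)$ and then $\delta\in(0,1/4)$ such that
$$m\le k(1-2\delta)^2,\qquad\alpha_m+\delta\le(\alpha_k+\epsilon)(1-2\delta).\tag{20}$$
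Let $n$ and $d=mn$ be integers, and let $\mathcal K=\{x\in[0,1]^d:\sum_ix_i\le n\}$. Then $R=\sqrt n$.

**The instance.** Fix a set $A$ of $n$ coordinates. Let $\xi$, $\zeta$ and $\bar x$ be the averages of $x$ over $A$, over its complement, and over all coordinates. Thus $\bar x=\zeta+(\xi-\zeta)/m$. Define
$$F_0(x)=1-(1-\bar x)^m,\qquad H(\xi,\zeta)=1-(1-\xi)(1-\zeta)^{m-1}.$$
For $\omega\in[\delta,2\delta]$, put $\xi'=\xi-(1-1/m)\omega$ and $\zeta'=\zeta+\omega/m$, and let
$$F_{A,\omega}(x)=\begin{cases}F_0(x)&\text{if }\xi-\zeta\le\omega,\\ H(\xi',\zeta')&\text{if }\xi-\zeta\ge\omega.\end{cases}$$
On the interface $\xi'=\zeta'=\bar x$. There the two formulas have the same value, and both have gradient $(1-\bar x)^{m-1}(1,m-1)$ with respect to $(\xi,\zeta)$. Hence $F_{A,\omega}$ is continuously differentiable.

In the second region $0\le\zeta'\le\xi'<1$. The function is therefore monotone in both regions and takes values in $[0,1]$. Using $1-\xi'\le1-\zeta'$ and $m>2$, at $(\xi',\zeta')$ we have
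$$H_{\xi\xi}=0,\qquad-(m-1)\le H_{\xi\zeta}\le0,\qquad-(m-1)^2\le H_{\zeta\zeta}\le0.$$
The complement of $A$ has $(m-1)n$ elements, so every second partial derivative with respect to $x$ lies in $[-1/n^2,0]$. The same is true for $F_0$.

Let $F_A$ be the average of $F_{A,\omega}$ over $\omega\in[\delta,2\delta]$. Each point lies on the interface for at most one $\omega$, so $F_A$ is twice continuously differentiable by dominated convergence. It is monotone and DR-submodular, with $\nabla F_A(0)=\mathbf 1/n$ and $\|\nabla^2F_A\|\le d/n^2$. Consequently,
$$GR=\sqrt m,\qquad\|\nabla F_A(0)\|_1=m,\qquad R^2\|\nabla^2F_A\|\le m .$$
Moreover, $\mathrm{OPT}\ge F_A(\mathbf 1_A)\ge1-2\delta$. By (20), the three stated conditions hold.

**Indistinguishability.** Draw $A$ uniformly, and fix any $x\in[0,1]^d$. If $\xi-\zeta\ge\delta$, then $\xi-\bar x\ge\delta/2$. By Hoeffding's (1963) inequality for sampling without replacement, this has probability at most $e^{-n\delta^2/2}$. Otherwise, $F_A=F_0$ in a neighborhood of $x$.

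Fix the algorithm's random seed and run it on $F_0$. This produces $N\le e^{\kappa d}$ queries and one output, none of which depends on $A$. Except with probability $(N+1)e^{-n\delta^2/2}$, the functions $F_A$ and $F_0$ agree near all these points. In that case the run on $F_A$ is identical, and
$$F_A(\hat x)=F_0(\hat x)\le\alpha_m .$$
Take $\kappa=\delta^2/(4m)$. For large $n$ the exceptional probability is at most $\delta$. Averaging over the seed and over $A$, some $A$ satisfies
$$\mathbb E[F_A(\hat x)]\le\alpha_m+\delta\le(\alpha_k+\epsilon)\mathrm{OPT}.$$

Finally, $f(S)=F_A(\mathbf 1_S)$ is monotone and submodular, with $f(\emptyset)=0$, $\sum_if(\{i\})\le m$ and $f(A)\ge1-2\delta$. The same argument applies under the constraint $|S|\le n$. $\blacksquare$

## Appendix F. Proof of Theorem 3

The output is the average of $v_1,\dots,v_T$, so it lies in $\mathcal K$. All query points lie between $0$ and $x_{T+1}$, hence in $\mathcal X$. Write $g_t=\nabla F(x_t)$ and $\varepsilon_t=\|\mathbf d_t-g_t\|$.

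**Estimation error.** The conditional mean of the increment in (8) is
$$\int_0^1\frac{d}{ds}\Big[(t-1+s)\,\nabla F\big(x_{t-1}+s(x_t-x_{t-1})\big)\Big]ds=t\,g_t-(t-1)\,g_{t-1}.$$
Hence $t(\mathbf d_t-g_t)$ is a martingale. Since $\|x_t-x_{t-1}\|\le R/T$, its increments have second moment at most $(\sigma+LR)^2$. It follows that
$$\mathbb E\,\varepsilon_t\le(\sigma+LR)/\sqrt t.\tag{21}$$

**Progress.** Let $\Gamma_t=(\delta g_t-\mu x_t)_+$. In each coordinate, dropping indices,
$$(g+\Gamma)\,y\ge(1+\delta)\,g\,(y-x)_+-\mu\delta y^2 .$$
If $x\ge\delta y$, this follows from $(1+\delta)(y-x)_+\le y$. If $x<\delta y$, it follows from $\Gamma\ge\delta g-\mu\delta y$.

The vector used in (9) is within $2\varepsilon_t$ of $g_t+\Gamma_t$, and $\|v_t-y\|\le\sqrt2R$. Put $\Delta_t=\mathrm{OPT}-F(x_t)$. The optimality of $v_t$ and (2) give
$$\langle g_t,v_t\rangle\ge(1+\delta)\Delta_t-\mu\delta R^2-\langle\Gamma_t,v_t\rangle-3R\varepsilon_t .$$
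Assumption 4 makes $F$ an $L$-smooth function, so
$$\Delta_{t+1}\le\Big(1-\frac{1+\delta}T\Big)\Delta_t+\frac{\mu\delta R^2+\langle\Gamma_t,v_t\rangle+3R\varepsilon_t}T+\frac{LR^2}{2T^2}.\tag{22}$$

**Total bonus.** The function $P(x)=\|(\delta a-\mu x)_+\|^2/(2\mu)$ is nonnegative and $\mu$-smooth. Since $g_t\le a$, we have $-\nabla P(x_t)\ge\Gamma_t$. As $v_t\ge0$, smoothness gives
$$\frac1T\langle\Gamma_t,v_t\rangle\le P(x_t)-P(x_{t+1})+\frac{\mu R^2}{2T^2}.$$
The sum of these terms is at most $\delta^2G^2/(2\mu)+\mu R^2/(2T)$.

Now unroll (22). The factor $1-(1+\delta)/T$ lies in $[0,1]$, the additive terms are nonnegative, and $0\le\Delta_1\le\mathrm{OPT}$. Using (21) and $\mu=\sqrt\delta\,G/R$,
$$\mathbb E\Delta_{T+1}\le e^{-1-\delta}\mathrm{OPT}+\frac32\delta^{3/2}GR+\frac{6R(\sigma+LR)}{\sqrt T}+\frac{R(G+LR)}{2T}.$$
By convexity, $e^{-1-\delta}\le1/e-\delta/5$ for $\delta\in[0,1]$. The theorem follows. $\blacksquare$

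## Appendix G. Proof of Theorem 4

**Part 1.** With $\beta=\ell(c)-c\lambda$, concavity gives $\ell(\theta)-\beta\le\lambda(2c-\theta)$ on $[0,1]$. Strict concavity at $\theta=2c\le1$ shows that $\beta>0$. The same bound yields
$$\theta\,(\ell(\theta)-\beta)_+\le\lambda c^2 .$$
Apply Lemma 2 with $h=\mathbf 1$. Since $y_i,q_i\in[0,1]$, we have $D_i=q_iy_i-\min\{y_i,q_i\}\le0$. Therefore
$$(1-\beta)\mathrm{OPT}\le F(x_t)+\langle\bar w_t,y-x_t\rangle+\lambda c^2\|a\|_1 .$$
By assumption, the last term is at most $c\lambda\,\mathrm{OPT}$, and $1-\beta-c\lambda=\alpha_k$. Average over $t$ and apply (18) with $\mathbb E\|w_t\|^2\le\sigma^2$. The expected average regret is at most $3\sigma R/\sqrt T$.

**Part 2.** Let $F$ be the multilinear extension of $f$ and let $\mathcal K$ be the matroid polytope. Randomized pipage rounding converts any $x\in\mathcal K$, in polynomial time, into an independent set of expected value at least $F(x)$ (Calinescu et al., 2011). In particular, the discrete and continuous optima coincide.

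Let $S$ contain each element $i$ independently with probability $x_i$. Then $\hat g_i=f(S\cup\{i\})-f(S\setminus\{i\})$ is an unbiased estimate of $\partial_iF(x)$, and it lies in $[0,f(\{i\})]$. We may thus take $R=\sqrt d$ and
$$\sigma=\sum_if(\{i\})=\|\nabla F(0)\|_1\le k\,\mathrm{OPT}.$$
Apply Part 1 with $T=\lceil9k^2d/\epsilon^2\rceil$, solving the linear programs needed for (6) by the matroid greedy algorithm, and round the output. $\blacksquare$
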